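# Sparsifying suprema of Rademacher and empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rademacher complexity of a class is the mean of a supremum over possibly infinitely many hypotheses. We show that the supremum itself, as a random variable, is nearly determined by a bounded number of them. For every bounded $T\subset\mathbb R^n$, the supremum of the Rademacher process indexed by $T$ can be approximated in $L^2$, to within $\varepsilon$ times its mean, by a shifted maximum over $\exp(\varepsilon^{-O(1/\varepsilon)})$ elements of $T$. This number depends neither on $n$ nor on $T$. Results of this kind were known for Gaussian processes, but their proofs use small Euclidean nets of $T$, which need not exist for random signs. For arbitrary bounded empirical processes we show that $\exp(O(1/\varepsilon^2))$ elements suffice, up to an additive error proportional to the effect of one sample. This size is optimal and the additive term cannot be removed. We also give applications to norms and to learning polytopes with a margin on the Boolean cube.

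**Index Terms.** Rademacher complexity, empirical process, sparsification, thresholding.

## 1 Introduction

Generalization guarantees in statistical learning usually rest on a supremum over a hypothesis class. The largest gap between training and test error is one such quantity, and the best correlation with random signs is another [1]. The means of these suprema have been studied in great depth, and we refer to [2] for an account. Much less is known about their structure as functions of the data. A basic question is how many hypotheses are needed to reproduce them.

### 1.1 Motivation

Let $X$ be uniform on $\{-1,1\}^n$ and let $T\subset\mathbb R^n$ be nonempty and bounded. In learning, $T$ collects the predictions of a class on a sample. Its Rademacher complexity is

$$b(T)=\mathbb E\sup_{t\in T}\langle t,X\rangle .$$

Given real offsets $(a_t)_{t\in T}$ that are bounded above, consider

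$$F(x)=\sup_{t\in T}\big(\langle t,x\rangle+a_t\big),\qquad G(x)=\max_{s\in S}\big(\langle s,x\rangle+a_s+c_s\big), \tag{1}$$

where $S\subseteq T$ is finite and the $c_s$ are real shifts. We call $G$ a *sparsifier* of size $|S|$. The main case is $a_t=0$, which includes every norm on $\mathbb R^n$. The shifts account for the many small fluctuations that no bounded subset can follow.

This paper asks whether $F$ always has a sparsifier with error $\varepsilon\, b(T)$ whose size depends only on $\varepsilon$.

### 1.2 Prior work

De, Nadimpalli, O'Donnell and Servedio [3] introduced this notion for Gaussian processes and obtained size $\exp\exp(O(1/\varepsilon))$. Nadimpalli [4] then found the optimal Gaussian size, $\exp(\Theta(1/\varepsilon^2))$. An earlier one-sided approximation appears in [5]. The proofs in [3], [4] cover $T$ by a bounded number of sets of small Euclidean diameter. For random signs this is impossible in general: the $n$ coordinate vectors have $b(T)\le1$ and are pairwise at distance $\sqrt2$.

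On the cube, results are available at the opposite extreme. Maxima of nonnegative linear forms of bounded $\ell_1$ norm are close to functions of few coordinates [6], and DNF formulas of bounded width can be sparsified [7], [8]. These results do not cover even the function $|\sum_i x_i|$.

Bednorz and Latała [9] proved that every $T$ is contained in the sum of an $\ell_1$-bounded set and a set of bounded Gaussian width. This does not reduce our question to the two cases above. The supremum over $T$ is not determined by the suprema over the two summands, and a coordinate may be large in one vector and small in another. To our knowledge, no dimension-free bound was known for general Rademacher or empirical processes.

### 1.3 Contributions

We answer the question affirmatively, with no assumption on $T$ (Theorem 4). The size is $\exp\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$. The proof thresholds each vector at a level of its own, so that its large and small components are separated by a wide gap. The main difficulty is that the large components can have unboundedly many supports. We handle it by looking at the maximizer at a noisy copy of the input. The part of its support that can be predicted from the input takes few values, and the rest averages to a vector of small norm.

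We then treat arbitrary bounded empirical processes (Theorem 5). There we combine a first reduction with the Gaussian theorem of [4] to reach the optimal size $\exp(O(1/\varepsilon^2))$, at the price of an additive term. For Rademacher processes without an additive term, we do not determine the optimal size: our lower bound is $\exp(\Omega(1/\varepsilon^2))$.

Several techniques come from earlier work. Stopping a chain at a cheap scale and replacing a cluster by a constant are from [3]. The use of hypercontractivity to discard rarely used terms follows [8]. Spread families and the coloring argument come from the sunflower literature [10], and greedy peeling into spread families is as in [11].

## 2 Thresholding, chaining, and concentration

This section collects the tools that we use. The letters $C,c$ denote positive universal constants that may change between occurrences.

For $\lambda>0$, let $\operatorname{clip}_\lambda(y)$ truncate every entry of $y$ to $[-\lambda,\lambda]$, and let $\operatorname{soft}_\lambda(y)=y-\operatorname{clip}_\lambda(y)$. Splitting each column of a matrix in this way, with its own threshold, is the form taken by the Moreau decomposition for the $\ell_{1,\infty}$ norm [12]. We use the same split with a different rule for the thresholds. For $\lambda'<\lambda$, an entrywise check gives

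$$\|\operatorname{clip}_\lambda y-\operatorname{clip}_{\lambda'}y\|_1=\|\operatorname{clip}_\lambda y\|_1-\|\operatorname{clip}_{\lambda'}y\|_1\ge(\lambda-\lambda')\,|\operatorname{supp}\operatorname{soft}_\lambda y|, \tag{2}$$

as well as $\|\operatorname{clip}_\lambda y\|_2^2\le\lambda\|y\|_1$.

Let $\gamma$ be a standard Gaussian vector and write $w_{\rm G}(V)=\mathbb E\sup_{v\in V}\langle v,\gamma\rangle$. Sudakov's inequality states that $w_{\rm G}(V)\ge cr\sqrt{\log|V|}$ when the points of $V$ are $r$-separated. We also need three deeper results.

**Theorem 1** (Majorizing measures [2]). *Every finite $V\subset\mathbb R^n$ has subsets $\Pi_m$, $m\ge0$, with $|\Pi_m|\le2^{2^m}$ and $\sum_m2^{m/2}\operatorname{dist}(v,\Pi_m)\le Cw_{\rm G}(V)$ for all $v\in V$.*

**Theorem 2** ([9]). *The vectors of a bounded set $T$ can be written as $t=t'+t''$ with $\|t'\|_1\le Cb(T)$ and $w_{\rm G}(\{t'':t\in T\})\le Cb(T)$.*

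**Theorem 3** ([4]). *For every bounded $V$ and $\varepsilon>0$ there are $S\subseteq V$ with $|S|\le\exp(C/\varepsilon^2)$ and shifts $c_s\ge0$ such that*

$$\Big\|\sup_{v\in V}\langle v,\gamma\rangle-\max_{s\in S}\big(\langle s,\gamma\rangle+c_s\big)\Big\|_{L^2}\le\varepsilon\, w_{\rm G}(V).$$

On the cube, Hoeffding's inequality reads $\mathbb P(|\langle v,X\rangle|>y)\le2\exp(-y^2/2\|v\|_2^2)$. Talagrand's inequality [13] states that a convex $\sigma$-Lipschitz function $f$ on $\mathbb R^n$ satisfies

$$\mathbb P\big(|f(X)-\operatorname{med}f(X)|\ge y\big)\le4\exp(-y^2/16\sigma^2). \tag{3}$$

Let $X'$ be obtained from $X$ by resampling each coordinate independently with probability $\tau$. Then $\mathbb E[X\mid X']=(1-\tau)X'$. Bonami's hypercontractive inequality [14] gives, for every subset $E$ of the cube,

$$\mathbb E\big[\mathbb P(X'\in E\mid X)^2\big]\le\mathbb P(X\in E)^{2/(1+(1-\tau)^2)}\le\mathbb P(X\in E)^{1+\tau/2}. \tag{4}$$

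Finally, let $\xi_1,\dots,\xi_n$ be independent. A *bounded empirical process* is a countable family

$$Z_t=\sum_{i=1}^nf_{t,i}(\xi_i),\qquad \mathbb Ef_{t,i}(\xi_i)=0,\qquad|f_{t,i}|\le U. \tag{5}$$

Klein and Rio [15] proved that $R=\sup_tZ_t$ satisfies

$$\mathbb P(|R-\mathbb ER|\ge y)\le2\exp\Big(-\frac{y^2}{2v+3Uy}\Big),\qquad v=\sup_t\operatorname{Var}Z_t+2U\,\mathbb ER. \tag{6}$$

## 3 Analysis of the index set of a Rademacher process

Throughout this section $T$ is finite and $b(T)\le1$. Decompose $t=t'+t''$ by Theorem 2 and apply Theorem 1 to $T''=\{t'':t\in T\}$. Let $\pi_m(t)\in\Pi_m$ be nearest to $t''$, and set $d_m(t)=\|t''-\pi_m(t)\|_2$. Since $b(T'')\le b(T)+\max_t\|t'\|_1$, there is a universal constant $A\ge1$ with

$$\|t'\|_1\le A,\qquad b(T'')\le A,\qquad\sum_m2^{m/2}d_m(t)\le A. \tag{7}$$

Let $k\ge L\ge2$ be integers. We call a finite family of vectors $\hat t=u_t+h_t+v_t$, indexed by $t\in\mathcal I$, *$(k,L)$-gapped* if:

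- **(G1)** the vectors $u_t$ take at most $2^k$ values;
- **(G2)** $h_t$ has at most $k$ nonzero entries, all multiples of $1/k$, and $\|h_t\|_1\le A$;
- **(G3)** $\|v_t\|_2\le\delta:=2A/\sqrt{Lk}$;
- **(G4)** $b(\{\hat t:t\in\mathcal I\})\le4A$.

Up to a small error, $T$ is a union of a few such families.

**Lemma 1** (Gap). *Let $0<\varepsilon\le1/2$, let $L\ge2$ be a power of two, and let $J=\lceil3A/\varepsilon\rceil$. There are a partition $T=T_1\cup\dots\cup T_J$ and vectors $\hat t$ such that every nonempty family $(\hat t)_{t\in T_j}$ is $(L^j,L)$-gapped and*

$$\mathbb P\Big(\max_{t\in T}|\langle t-\hat t,X\rangle|>11\varepsilon\Big)\le e^{-L}.$$

*Proof.* Fix $t$ and define

$$\theta_j=\|\operatorname{clip}_{L^{-j}}t'\|_1-\|\operatorname{clip}_{L^{-j-1}}t'\|_1+\sum_{m:\,L^j\le2^m\le L^{j+1}}2^{m/2}d_m(t).$$

The differences telescope and each $m$ occurs at most twice, so $\sum_{j=1}^J\theta_j\le3A$. Assign $t$ to a class $T_j$ with $\theta_j\le\varepsilon$. Write $k=L^j=2^{m_1}$ and $Lk=2^{m_2}$.

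By (2), $\operatorname{soft}_{1/k}t'$ has at most $2\varepsilon k\le k$ nonzero entries. Round them toward zero to multiples of $1/k$ and call the result $h_t$. The rounding error has $\ell_1$ norm at most $2\varepsilon$. Set

$$u_t=\pi_{m_1}(t),\qquad v_t=\operatorname{clip}_{1/(Lk)}t'+t''-\pi_{m_2}(t).$$

Properties (G1) and (G2) hold by construction. Property (G3) holds because $\|v_t\|_2\le(\sqrt A+\varepsilon)/\sqrt{Lk}$. The vector $\hat t$ is the sum of an element of $T''+T''-T''$ and a vector of $\ell_1$ norm at most $A$, which gives (G4).

The difference $t-\hat t$ equals $\pi_{m_2}(t)-\pi_{m_1}(t)$ plus a vector of $\ell_1$ norm at most $3\varepsilon$. Consider the event that

$$|\langle u-u',X\rangle|\le4\cdot2^{m/2}\|u-u'\|_2$$

for all $m$ with $2^m\ge L$, all $u\in\Pi_m$ and all $u'\in\Pi_{m+1}$. By Hoeffding's inequality it fails with probability at most $\sum_{2^m\ge L}2\cdot8^{2^m}e^{-8\cdot2^m}\le e^{-L}$. On this event, for every $t$,

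$$|\langle\pi_{m_2}(t)-\pi_{m_1}(t),X\rangle|\le4\sum_{m=m_1}^{m_2-1}2^{m/2}\big(d_m(t)+d_{m+1}(t)\big)\le8\varepsilon. \qquad\blacksquare$$

For the rest of the section we fix a $(k,L)$-gapped family. The vectors $h_t$ may take about $n^k$ values, so we cannot afford a union bound over them. We therefore group indices that share only part of $h_t$.

We say that $t$ *matches* a pair $p=(u,z)$ of vectors if $u_t=u$ and $h_t$ agrees with $z$ on $\operatorname{supp}z$. A *pattern* is a pair matched by at least one index, and $\mathcal M_p$ is the set of indices that match $p$. Each index matches at most $2^k$ patterns. For $t\in\mathcal M_p$, we call $g_t=h_t-z$ the *petal* of $t$ relative to $p$.

---

**Algorithm 1** Peeling a distribution into blocks

1. Input: a probability distribution $\nu$ on $\mathcal I$ and $\tau\in(0,1)$.
2. Initialization: $\mathcal R\gets\mathcal I$ and $\kappa\gets2Ak^5$.
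3. **while** $\nu(\mathcal R)\ge\tau$ **do**
   - Choose a pattern $p=(u,z)$ maximizing $\kappa^{|\operatorname{supp}z|}\,\nu(\mathcal R\cap\mathcal M_p)$.
   - Output the block $B=\mathcal R\cap\mathcal M_p$ with pattern $p$, and set $\mathcal R\gets\mathcal R\setminus B$.

---

**Lemma 2** (Spread petals). *The blocks of Algorithm 1 are disjoint and leave mass less than $\tau$ uncovered. Each block $B$ satisfies $\nu(B)\ge\alpha:=\tau(2\kappa)^{-k}$ and*

$$\nu\big(I\subseteq\operatorname{supp}g_t\mid t\in B\big)\le k^{-4|I|}\quad\text{for every set }I\text{ of coordinates}. \tag{8}$$

*Moreover, the mean $\bar g$ of $g_t$ under $\nu(\cdot\mid B)$ satisfies $\|\bar g\|_2\le\delta$.*

*Proof.* By (G1), some pattern $(u,0)$ has objective value at least $\tau2^{-k}$. The maximizer has $|\operatorname{supp}z|\le k$, so $\nu(B)\ge\alpha$. In particular the algorithm terminates, and the first claim follows.

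If $I$ meets $\operatorname{supp}z$, the event in (8) is empty. Otherwise there are at most $(2Ak)^{|I|}$ ways to give the entries in $I$ nonzero values allowed by (G2). Each of them extends $z$, so by maximality it has conditional probability at most $\kappa^{-|I|}$. This proves (8).

Taking $|I|=1$ gives $\|\bar g\|_\infty\le Ak^{-4}$. Also $\|\bar g\|_1\le A$. Hence $\|\bar g\|_2\le A/k^2\le\delta$, where we used $L\le k$. $\blacksquare$

We apply the algorithm to the maximizer at a noisy copy of the input. Let

$$\ell_t(x)=\langle\hat t,x\rangle+a_t,\qquad\hat F=\max_{t\in\mathcal I}\ell_t .$$

Take $(X,X')$ as in (4). Let $Y$ maximize $\ell_t(X')$, with ties broken by a fixed order, and let $\nu_x$ be the law of $Y$ given $X=x$. We have $\mathbb E\ell_Y(X)=\mathbb E\hat F(X')-\tau\,\mathbb E\langle\hat Y,X'\rangle$. Therefore (G4) gives

$$\hat F(X)-\ell_Y(X)\ge0,\qquad\mathbb E\big[\hat F(X)-\ell_Y(X)\big]\le4A\tau. \tag{9}$$

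Run Algorithm 1 on every $\nu_x$, with the same $\tau$. The blocks depend on $x$, but few patterns matter overall.

**Lemma 3** (Few patterns). *There is a universal $C_1\ge4$ with the following property. Let $1/k\le\tau\le1/4$ and $K=\lceil C_1k\log k/\tau\rceil$. Then there is a set $\mathcal P$ of at most $e^K$ patterns such that, with probability at least $1-2\tau$, the index $Y$ lies in a block of $\nu_X$ whose pattern is in $\mathcal P$.*

*Proof.* Let $q_p=\mathbb P(Y\in\mathcal M_p)$, so that $\sum_pq_p\le2^k$. Define

$$\mathcal P=\{p:q_p\ge\beta\},\qquad\beta=(\tau\alpha2^{-k})^{2/\tau}.$$

Then $|\mathcal P|\le2^k/\beta$, and for a suitable $C_1$,

$$\log|\mathcal P|\le k\log2+\frac2\tau\Big(2\log\frac1\tau+k\log(4\kappa)\Big)\le K .$$

If $p$ is the pattern of a block of $\nu_x$, then $\nu_x(\mathcal M_p)\ge\alpha$. The event $Y\in\mathcal M_p$ is determined by $X'$. By (4), the probability that $Y$ lies in a block with pattern outside $\mathcal P$ is thus at most

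$$\frac1\alpha\sum_{p\notin\mathcal P}\mathbb E\big[\nu_X(\mathcal M_p)^2\big]\le\frac1\alpha\sum_{p\notin\mathcal P}q_p^{1+\tau/2}\le\frac{2^k\beta^{\tau/2}}{\alpha}=\tau .$$

The probability that $Y$ lies in no block is less than $\tau$. $\blacksquare$

The mean of a block is generally not a member of the family. The next result lets us return to actual members. It provides a short list of petals, one of which almost always agrees in sign with $X$.

**Lemma 4** (Matching signs). *Let $k\ge32$, let $K\le k^2$ be a positive integer, and let $B$ be a block. There is a set $B'\subseteq B$ with $|B'|\le8(2K)^k$ such that*

$$\mathbb P\big(\langle g_t,X\rangle<\|g_t\|_1\text{ for all }t\in B'\big)\le4^{-K}.$$

*Proof.* Draw $M=8(2K)^k$ independent indices from $\nu(\cdot\mid B)$. Denote their petals by $g^j$ and the supports of these by $I_j$. Independently, give each coordinate a uniform color from $\{1,\dots,K\}$. For a color $r$, set

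$$N_r=\frac1M\sum_{j=1}^M(2K)^{|I_j|}\,\mathbf 1\big\{\text{all of }I_j\text{ has color }r,\ \langle g^j,X\rangle=\|g^j\|_1\big\}.$$

Each indicator has conditional probability $(2K)^{-|I_j|}$ given the petals, so $\mathbb EN_r=1$. Two indicators both hold with conditional probability at most $(2K)^{-|I_j\cup I_{j'}|}$. Hence

$$\mathbb EN_r^2\le\frac{(2K)^k}{M}+\mathbb E(2K)^{|I_1\cap I_2|}.$$

Expanding the last power over subsets and using (8),

$$\mathbb E(2K)^{|I_1\cap I_2|}=\mathbb E\sum_{I\subseteq I_1}(2K-1)^{|I|}\mathbf 1\{I\subseteq I_2\}\le(1+2Kk^{-4})^k\le e^{2/k}\le\frac98 .$$

Thus $\operatorname{Var}N_r\le1/4$, and Chebyshev's inequality gives $\mathbb P(N_r=0)\le1/4$.

Fix the indices and the coloring so that the numbers $\phi_r=\mathbb P_X(N_r=0)$ have average at most $1/4$. Let $B'$ consist of these indices. The events $\{N_r=0\}$ now depend on disjoint coordinates of $X$, so they all occur with probability $\prod_r\phi_r\le4^{-K}$. If no petal agrees in sign with $X$, then they all occur. $\blacksquare$

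## 4 Constructions for sparsifying the supremum

The results of Section 3 can now be assembled into a sparsifier. Before doing so, we show that its size must be at least exponential in $1/\varepsilon^2$.

### 4.1 A lower bound on the size

The corresponding Gaussian bound is proved in [4]. We give a direct argument on the cube. The entries of our vectors can be made arbitrarily small, which will matter in Section 5.

**Lemma 5** (Lower bound). *For every $m\ge1$ and every sufficiently large $r$, there is a set $T\subset\mathbb R^{mr}$ with $b(T)\le1$ and all entries of magnitude $1/(m\sqrt r)$ that has the following property. With $a_t=0$, every sparsifier of size at most $e^{m/128}$ satisfies $\mathbb E|F(X)-G(X)|\ge c/\sqrt m$.*

*Proof.* Split the coordinates into $m$ groups of size $r$. Let $W_j$ be the sum of group $j$ divided by $\sqrt r$. Let $T$ represent the forms $\langle s,W\rangle$ with $s\in\{-1/m,1/m\}^m$. Then $F=\frac1m\sum_j|W_j|$, and each element of $T$ has Euclidean norm $1/\sqrt m$.

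Put $\psi=\sum_j(W_j^2-1)$, so that $\mathbb E\psi=0$ and $\mathbb E\psi^2\le2m$. We have $\mathbb E[F\psi]=\mathbb E|W_1|^3-\mathbb E|W_1|$. This tends to $\sqrt{2/\pi}$ as $r\to\infty$, so it is at least $1/2$ for large $r$.

View $G$ as a convex function of $W$, and let $s(W)$ be the slope of a maximizing term. Take distinct coordinates $i,i'$ of group $j$ and put $y=(X_i+X_{i'})/\sqrt r$. The vector $W-ye_j$ is independent of $(X_i,X_{i'})$, and $y=0$ when $X_iX_{i'}=-1$. Hence

$$\mathbb E[GX_iX_{i'}]=\mathbb E\big[G(W)-G(W-ye_j)\big]\le\mathbb E[s_j(W)y]=\frac2r\,\mathbb E[s_j(W)W_j].$$

Since $W_j^2-1=\frac1r\sum_{i\ne i'}X_iX_{i'}$, summing gives

$$\mathbb E[G\psi]\le\frac{2(r-1)}r\,\mathbb E\langle s(W),W\rangle\le2\sqrt{2\log|S|/m}\le\frac14 .$$

So $D=F-G$ has standard deviation at least $1/(4\sqrt{2m})$. Applying (3) to $F$ and $G$ gives $\|D-\mathbb ED\|_{L^4}\le C/\sqrt m$. By Hölder's inequality,

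$$2\,\mathbb E|D|\ge\|D-\mathbb ED\|_{L^1}\ge\frac{\|D-\mathbb ED\|_{L^2}^3}{\|D-\mathbb ED\|_{L^4}^2}\ge\frac c{\sqrt m}. \qquad\blacksquare$$

### 4.2 A general construction

We first sparsify one gapped family. Algorithm 2 ranges over the whole cube, so it serves as an existence proof and is not meant to be efficient.

---

**Algorithm 2** Sparsifier of a gapped family

1. Run Algorithm 1 on every $\nu_x$. Take $\mathcal P$ from Lemma 3 and discard the patterns that label no block.
2. **for** $p=(u,z)\in\mathcal P$ **do**
   - Define $f_p(y)=\max_{(x,B)}\sum_{t\in B}\nu_x(t\mid B)\big(\langle g_t+v_t,y\rangle+a_t\big)$, where $x$ ranges over the cube and $B$ over the blocks of $\nu_x$ with pattern $p$.
   - Let $\mu_p$ be a median of $f_p(X)$.
   - Apply Lemma 4 to one block with pattern $p$, and call the resulting set $S_p$.
3. Return $\hat G(y)=\max_{p\in\mathcal P}\max_{t\in S_p}\big(\langle\hat t,y\rangle-\|g_t\|_1+\mu_p\big)$, with petals taken relative to $p$.

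---

**Proposition 1** (Gapped families). *There is a universal $C_2$ such that the following holds. Let $0<\varepsilon\le1/2$, $0<\tau\le1/4$ and $k\ge L\ge C_2\log k/(\tau\varepsilon^2)$. For a $(k,L)$-gapped family, the function $\hat G$ has at most $\exp(2k^2)$ terms and*

$$\mathbb P\big(|\hat F(X)-\hat G(X)|>3\varepsilon\big)\le7A\tau/\varepsilon .$$

*Proof.* Let $K$ be as in Lemma 3. For $C_2$ large, the hypothesis implies

$$k\ge\max(32,1/\tau),\qquad K\le k^2,\qquad\frac{\varepsilon^2}{64\delta^2}=\frac{\varepsilon^2Lk}{256A^2}\ge3K,\qquad7(e/4)^K\le\tau. \tag{10}$$

So Lemmas 3 and 4 apply. Moreover $|S_p|\le8(2k^2)^k\le e^K$, and $\hat G$ has at most $e^{2K}$ terms. We pass from $\hat F$ to $\hat G$ through the functions

$$H(y)=\max_{p=(u,z)\in\mathcal P}\big(\langle u+z,y\rangle+f_p(y)\big),\qquad H_0(y)=\max_{p=(u,z)\in\mathcal P}\big(\langle u+z,y\rangle+\mu_p\big).$$

*From $\hat F$ to $H$.* For $t\in\mathcal M_p$ we have $\hat t=u+z+g_t+v_t$. Thus $H$ is a maximum of averages of the functions $\ell_t$, and $H\le\hat F$.

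Let $\mathcal E$ be the event in Lemma 3. If $B$ is a block of $\nu_x$ with pattern in $\mathcal P$, then $H(x)\ge\mathbb E[\ell_Y(X)\mid X=x,\,Y\in B]$. Averaging and using (9) gives $\mathbb E[(\hat F-H)(X)\mathbf 1_{\mathcal E}]\le4A\tau$. Consequently

$$\mathbb P\big(\hat F(X)-H(X)>\varepsilon\big)\le2\tau+4A\tau/\varepsilon .$$

*From $H$ to $H_0$.* By Lemma 2 and (G3), each $f_p$ is convex and $2\delta$-Lipschitz. By (3), (10) and a union bound over $\mathcal P$, we have $|H(X)-H_0(X)|\le\varepsilon$ except with probability $4e^{-2K}$.

*From $H_0$ to $\hat G$.* The terms of $\hat G$ that belong to $p$ have maximum

$$\langle u+z,y\rangle+\mu_p+\max_{t\in S_p}\big(\langle g_t,y\rangle-\|g_t\|_1+\langle v_t,y\rangle\big). \tag{11}$$

We always have $\langle g_t,X\rangle\le\|g_t\|_1$. By Lemma 4, except with probability $e^K4^{-K}$, every $S_p$ contains an index with equality. By Hoeffding's inequality and (10), except with probability $2e^{2K}e^{-96K}$, every selected index has $|\langle v_t,X\rangle|\le\varepsilon$. When both events hold, the last maximum in (11) lies in $[-\varepsilon,\varepsilon]$ for every $p$. Hence $|H_0(X)-\hat G(X)|\le\varepsilon$.

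The last three failure probabilities add up to at most $7(e/4)^K\le\tau$. The total is at most $3\tau+4A\tau/\varepsilon\le7A\tau/\varepsilon$. $\blacksquare$

We can now prove the main result.

**Theorem 4** (Rademacher processes). *Let $T\subset\mathbb R^n$ be nonempty and bounded, let $F$ be as in (1), and let $0<\varepsilon,\eta\le1/2$. There is a sparsifier $G$ with $S\subseteq T$ and $c_s\ge0$ such that*

$$|S|\le\exp\big((\varepsilon\eta)^{-C/\varepsilon}\big),\qquad\mathbb P\big(|F(X)-G(X)|>\varepsilon\, b(T)\big)\le\eta .$$

*Proof.* If $b(T)=0$, then $T$ is a single point. Otherwise rescale so that $b(T)=1$. For each point of the cube, keep one index that attains $F$ up to $\varepsilon$. This makes $T$ finite, preserves $b(T)\le1$, and changes $F$ by at most $\varepsilon$.

Let $J=\lceil3A/\varepsilon\rceil$ and $\tau=\varepsilon\eta/(14AJ)$. Let $L$ be the least power of two with $L\ge(C_3/(\varepsilon\eta))^6$. For $k=L^j$ with $j\le J$, the bound $\log L\le6L^{1/6}$ gives

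$$\frac{C_2\log k}{\tau\varepsilon^2}\le\frac{C\log L}{\varepsilon^5\eta}\le L,$$

provided that the universal constant $C_3$ is large enough.

Apply Lemma 1, and then apply Proposition 1 to each nonempty class $T_j$. Except with probability $7AJ\tau/\varepsilon=\eta/2$, the maximum of the resulting functions is within $3\varepsilon$ of $\max_{t\in T}(\langle\hat t,X\rangle+a_t)$.

Now replace each $\hat t$ by $t$ in both expressions. Except with probability $e^{-L}\le\eta/2$, each changes by at most $11\varepsilon$. If an index occurs several times, keep its largest shift. We obtain a sparsifier of size at most $J\exp(2L^{2J})$ whose error exceeds $26\varepsilon$ with probability at most $\eta$.

Replacing $c_s$ by $\max(c_s,0)$ changes $G$ only by raising it to a value that is at most $F$, so the error does not increase. The claim follows after replacing $\varepsilon$ by $\varepsilon/26$. $\blacksquare$

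**Corollary 1** (Mean square error). *For $0<\varepsilon\le1/2$ there is a sparsifier with $c_s\ge0$, size at most $\exp(\varepsilon^{-C/\varepsilon})$, and $\|F-G\|_{L^2}\le\varepsilon\, b(T)$.*

*Proof.* Assume $b(T)=1$ and apply Theorem 4 with $\eta=\varepsilon^4$. For $s,t\in T$, Khintchine's inequality gives

$$1\ge\tfrac12\,\mathbb E|\langle s-t,X\rangle|\ge\tfrac14\|s-t\|_2 .$$

After subtracting one linear form of $T$, both $F$ and $G$ are therefore convex and $4$-Lipschitz. By (3), $D=F-G$ is within $C$ of a constant in $L^4$. That constant is bounded because $\mathbb P(|D|\le\varepsilon)\ge1/2$. So $\|D\|_{L^4}\le C$, and

$$\mathbb ED^2\le\varepsilon^2+\|D\|_{L^4}^2\sqrt\eta\le C\varepsilon^2 .$$

Rescaling $\varepsilon$ completes the proof. $\blacksquare$

## 5 Extensions and applications

### 5.1 Bounded empirical processes

Theorem 4 is false for general processes of the form (5). Let the $\xi_i$ be Bernoulli variables with mean $1/n$, and let $Z_t=\xi_t-1/n$ for $1\le t\le n$. The supremum takes two values at distance one, each with probability bounded away from zero. A shifted maximum over $o(n)$ indices, however, is constant with probability $1-o(1)$. Thus an additive error of order $U$ is unavoidable. Once it is allowed, the optimal size can be reached.

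**Theorem 5** (Empirical processes). *Let $(Z_t)_{t\in T}$ be as in (5), let $w=\mathbb E\sup_tZ_t$, and let $0<\varepsilon\le1/2$. There are $S\subseteq T$ with $|S|\le\exp(C/\varepsilon^2)$ and shifts $c_s\ge0$ such that*

$$\mathbb E\Big|\sup_{t\in T}Z_t-\max_{s\in S}(Z_s+c_s)\Big|\le\varepsilon w+\exp\big(e^{C/\varepsilon}\big)\,U .$$

*Proof.* Subtract one fixed $Z_{t_0}$ from all the variables. This preserves $w$ and at most doubles $U$. Rescale so that $w+\Lambda U=1$, with $\Lambda=\exp(e^{C/\varepsilon})$ chosen below. It suffices to obtain error $C\varepsilon$, and by monotone convergence we may assume that $T$ is finite.

*Gaussian comparison.* Let $\sigma^2=\operatorname{Var}Z_t$. Since the family contains zero, $\mathbb E|Z_t|=2\,\mathbb E(Z_t)_+\le2$. Also $\mathbb EZ_t^4\le3\sigma^4+U^2\sigma^2$. Hölder's inequality gives $\sigma^3\le\mathbb E|Z_t|\,(\mathbb EZ_t^4)^{1/2}$, so $\sigma\le\max(U,4)=4$.

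Let $(\Gamma_t)$ be the centered Gaussian process with the same covariance. Let $V\subseteq T$ have at most $N$ elements, and let $\varphi:\mathbb R^V\to\mathbb R$ be $1$-Lipschitz. We claim that

$$\big|\mathbb E\varphi(Z_V)-\mathbb E\varphi(\Gamma_V)\big|\le CNU^{1/3}. \tag{12}$$

To see this, convolve $\varphi$ with a Gaussian of covariance $\rho^2I$. This changes it by at most $\rho\sqrt N$ and bounds its third directional derivatives by $C/\rho^2$. The third moments of the Euclidean norms of the summands of $Z_V$ add up to at most $16N^{3/2}U$. The same holds, up to a constant, for Gaussian summands with matching covariances. Replacing the summands one at a time gives a total error of at most $2\rho\sqrt N+CN^{3/2}U/\rho^2$. The choice $\rho=(NU)^{1/3}$ proves (12).

*Reduction to a bounded subset.* With $C_4$ a large constant, set

$$m_*=\lceil C_4/\varepsilon\rceil,\qquad r=\varepsilon2^{-m_*/2},\qquad N=\lceil\exp(C_4/r^2)\rceil .$$

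Choose $\Lambda$ so that the right side of (12) is at most $\varepsilon$ and $U\le r^2/4$. Then $\mathbb E\max_{t\in V}\Gamma_t\le2$ whenever $|V|\le N$.

Let $V$ be a maximal $r$-separated subset of $T$ for the distance $\|Z_s-Z_t\|_{L^2}$. Sudakov's inequality shows that $V$ cannot contain $N$ points, so its Gaussian width is at most $2$. Apply Theorem 1 to $V$. For every $v\in V$, one of the first $m_*+1$ terms of the chaining sum is at most $\varepsilon$. Hence every $t\in T$ is within $2\varepsilon2^{-m/2}$ of some $u\in\Pi_m$ with $m\le m_*$.

Assign each $t$ to one such pair $(m,u)$, and let $R_{m,u}$ be the maximum of $Z_t-Z_u$ over the indices assigned to it. For every nonempty group, $0\le\mathbb ER_{m,u}\le1$. Inequality (6), with summands bounded by $2U$ and $v\le5\varepsilon^22^{-m}$, gives

$$\mathbb P\big(|R_{m,u}-\mathbb ER_{m,u}|\ge\lambda\varepsilon\big)\le2\exp(-\lambda2^m/11),\qquad\lambda\ge1 .$$

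There are at most $2^{2^m}$ groups at level $m$. For $\lambda\ge22$, the union bound over all groups is therefore at most $Ce^{-\lambda/22}$. It follows that $\sup_tZ_t$ is within $C\varepsilon$ in $L^1$ of $F_1(Z_V)$, where

$$F_1(y)=\max_{u\in V_1}(y_u+a_u),\qquad V_1\subseteq V,\qquad0\le a_u\le1 .$$

*Reduction to the optimal size.* Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, independent of $\Gamma$. Apply Theorem 3 to the process

$$\Gamma_u+a_u\langle\theta,\gamma\rangle/\sqrt d,\qquad u\in V_1,\quad\|\theta\|_2=1 .$$

Its expected supremum is at most $3$, and its supremum is within $\sqrt{2/d}$ of $F_1(\Gamma_V)$ in $L^1$. The sparsifier has at most $\exp(C/\varepsilon^2)$ terms, so deleting their $\gamma$-components changes it by at most $C/(\varepsilon\sqrt d)$ in $L^1$.

For large $d$ we obtain $F_2(y)=\max_{s\in S}(y_s+c_s)$, of the required size, with $\mathbb E|F_1(\Gamma_V)-F_2(\Gamma_V)|\le C\varepsilon$. Applying (12) to $\varphi=|F_1-F_2|/2$ transfers this bound to $Z_V$. $\blacksquare$

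*Remark.* Letting $r\to\infty$ in Lemma 5 shows that the size in Theorem 5 is optimal up to the constant in the exponent, whatever function of $\varepsilon$ multiplies $U$.

For losses in $[0,1]$ and $n$ independent examples, we have $U=1/n$. Let $\Delta$ be the largest gap between test and training error over a countable class. Theorem 5 says that $\exp(O(1/\varepsilon^2))$ hypotheses and shifts, chosen before the sample is drawn, reproduce $\Delta$ with expected error $\varepsilon\,\mathbb E\Delta+O_\varepsilon(1/n)$. No entropy condition on the class is needed.

### 5.2 Application to norms on the cube

**Corollary 2** (Norms). *Let $0<\varepsilon\le1/2$ and $N=\exp(\varepsilon^{-C/\varepsilon})$. Every norm on $\mathbb R^n$ with $\mathbb E\|X\|\le1$ is within $\varepsilon$ in $L^2$ of a convex function of at most $N$ linear forms. The class of all such norms can be covered by $\exp(CnN\log(N/\varepsilon))$ balls of radius $3\varepsilon$ in $L^2$.*

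*Proof.* Apply Corollary 1 to the unit ball $T$ of the dual norm. This set is symmetric and has diameter at most $4$, so it lies in the Euclidean ball of radius $2$. Also $0\le c_s\le\mathbb EG\le2$. Round each slope to an $\varepsilon/N$-net of that ball, which has at most $(CN/\varepsilon)^n$ points, and round each shift to a multiple of $\varepsilon$. This changes $G$ by at most $2\varepsilon$ in $L^2$. Counting the rounded functions gives the bound. $\blacksquare$

At any fixed accuracy, the metric entropy of all norms on the cube is thus $O(n)$, as it is for linear functions.

### 5.3 Application to learning polytopes with a margin

Let $T$ be any subset of the Euclidean unit ball, and let $r_t\le r$ be thresholds, where $r\ge0$. For $\zeta\ge0$ define

$$\mathcal K_\zeta=\{x\in\{-1,1\}^n:\langle t,x\rangle\le r_t+\zeta\text{ for all }t\in T\}.$$

**Corollary 3** (Polytopes). *For $\zeta>0$ and $0<\eta\le1/2$ there is an intersection $\mathcal K'$ of at most $N(r,\zeta,\eta)$ halfspaces, a number independent of $n$ and $T$, such that*

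$$\mathbb P(X\in\mathcal K_0\setminus\mathcal K')+\mathbb P(X\in\mathcal K'\setminus\mathcal K_\zeta)\le\eta .$$

*Proof.* If $\mathbb P(X\in\mathcal K_0)\le\eta$, take $\mathcal K'$ empty. Otherwise the convex $1$-Lipschitz function $\sup_t\langle t,x\rangle$ is at most $r$ with probability greater than $\eta$. By (3),

$$b(T)\le R:=r+4\sqrt{\log(4/\eta)}+15 .$$

Apply Theorem 4 with $a_t=-r_t$ and $\varepsilon=\min(1/2,\zeta/2R)$, and let $\mathcal K'=\{G\le\zeta/2\}$. Wherever $|F-G|\le\zeta/2$, membership in $\mathcal K_0$ implies membership in $\mathcal K'$, which in turn implies membership in $\mathcal K_\zeta$. $\blacksquare$

Suppose that uniform examples carry arbitrary binary labels. Define the margin error of a polytope as the probability of a positive example outside $\mathcal K_0$ or a negative example inside $\mathcal K_\zeta$. The error of $\mathcal K'$ exceeds it by at most $\eta$. Intersections of $N$ halfspaces have VC dimension $O(nN\log(2N))$ [16]. Empirical risk minimization over them therefore comes within $2\eta$ of the best margin error, with high probability, from $O_{r,\zeta,\eta}(n)$ examples. The number of facets of the competing polytopes plays no role.

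*Remark.* The margin cannot be dropped, in contrast with the Gaussian case [3]. For $y\in\{-1,1\}^{n-1}$, the halfspace

$$\tfrac12x_1+\tfrac1{2n}\sum_{i\ge2}y_{i-1}x_i\le1-\tfrac1n$$

excludes only the point $(1,y)$. Intersections with $r=1$ can thus represent any subset of one half of the cube.

## 6 Conclusions

We have shown that the supremum of every Rademacher process is close to a shifted maximum over a subset whose size depends only on the accuracy. For bounded empirical processes the optimal size is $\exp(\Theta(1/\varepsilon^2))$, once an error proportional to the effect of one sample is allowed. As consequences, norms on the cube have metric entropy linear in the dimension, and polytopes with a margin can be learned from linearly many examples. The optimal size in Corollary 1 remains open. It lies between $\exp(\Omega(\varepsilon^{-2}))$ and $\exp(\varepsilon^{-O(1/\varepsilon)})$, and the second exponential in our bound comes from the search for a gap in Lemma 1.
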